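# Linear Causal Graphs with Heteroscedastic Noise: An Exact Identifiability Criterion for Almost All Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery in linear structural equation models in which the noise of each variable is scaled by an unknown, merely measurable function of its parents. For noise terms with exponential tails, and for almost all edge coefficients, we give a necessary and sufficient condition for identifiability of the entire graph. The only obstruction is an edge from one explicit one-parameter family, which has Gaussian, Student or beta-type noise and a variance that is at most quadratic in the cause. We assume neither faithfulness nor densities. Among models with symmetric noise the criterion holds under finite variance alone, and the excluded coefficients are explicit: a certain angle is a rational multiple of $\pi$. Finally, we give a scale-invariant, polynomial-time algorithm that never estimates the scale functions. Given bounded eighth moments and a margin $\gamma$ on edge strengths and fourth moments, it recovers a graph on $d$ variables from $O(d^4/\gamma^2)$ samples.

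## 1. Introduction

Conditional independences leave the direction of many causal edges open. For linear models with independent additive noise we know exactly what else the distribution reveals: the graph is identifiable unless Gaussian noise terms get in the way (Shimizu et al., 2006; Hoyer et al., 2008). This theory does not apply once the spread of the noise depends on the causes.

Xu et al. (2022) proposed to use such heteroscedasticity as a signal. For two variables, a linear mechanism and bounded noise, they compare expected log-variances in the limit of vanishing noise. For more variables they suggest orienting a Markov equivalence class pair by pair, without a guarantee. Later work derived differential equations that reversible models must satisfy (Immer et al., 2023; Strobl & Lasko, 2023) and various sufficient conditions for graphs. Xia et al. (2026) list the characterization of the non-identifiable cases as open.

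We give this characterization for linear mechanisms on any graph, up to a null set of coefficients. We require that every parent has a non-zero coefficient.

- For zero-mean noise terms with exponential tails, and almost all coefficients, the graph is identifiable if and only if it has no *exceptional edge* (Theorem 1). Exceptional edges are described by closed formulas with one parameter.
- Among models with symmetric noise, finite variance suffices. The null set of standardized coefficients is then explicit, and is the same for all noise laws and scale functions (Theorem 2).
- Under a moment bound and a margin condition, the graph can be found with polynomially many samples and operations, however complicated the scale functions are (Theorem 3).

To illustrate, let $Y=\beta X+\alpha s(X)N$ with $X$ and $N$ bounded, and with $s$ bounded above and away from zero. The direction is then identifiable at all but finitely many noise levels $\alpha$. The finitely many can really occur: two suitable coordinates of a uniform point in a regular hexagon follow such a model in both directions.

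Sec. 2 contains the identifiability results and Sec. 3 the algorithm. Sec. 4 covers related work, Sec. 5 examines the assumptions through examples, and Sec. 6 concludes. The proofs are in the appendices.

## 2. Theory

### 2.1. Linear Heteroscedastic Noise Models

Let $G$ be a DAG on $\{1,\dots,d\}$, and let

$$X_k:=\sum_{j\in \mathrm{pa}(k)}\beta_{kj}X_j+\varepsilon_k,\qquad \varepsilon_k=s_k(X_{\mathrm{pa}(k)})\,N_k. \tag{1}$$

The $N_k$ are independent with mean zero and variance one. The $s_k$ are positive and measurable, and $\sigma_k^2=\mathrm E[s_k^2]$ is finite. Every edge has $\beta_{kj}\ne0$. We collect the coefficients in a matrix $B$ and omit intercepts, which play no role. We use the standardized quantities

$$e_k=\frac{\varepsilon_k}{\sigma_k},\qquad h_k=\frac{s_k^2}{\sigma_k^2},\qquad b_{kj}=\frac{\beta_{kj}\sigma_j}{\sigma_k}.$$

Given the non-descendants of $k$, the variable $e_k$ has mean zero and variance $h_k$. In particular, the $e_k$ are orthonormal.

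An order of the variables is *admissible* if the conditional mean of each variable given its predecessors is affine. Each admissible order yields a coefficient matrix. The model is *identifiable* if all admissible orders yield $B$. This rules out every competing model of the form (1) with a different graph, whatever its noise laws and scale functions.

### 2.2. From Graphs to Edges

A set $S$ of nodes is *ancestral* if it contains the parents of its members. For $j\in S$, let $r_j$ be the least-squares residual of $X_j$ on $X_{S\setminus j}$, scaled to unit variance.

**Lemma 1** *If $S$ is ancestral, then $r_j$ is proportional to $e_j-\sum_{l\in \mathrm{ch}(j)\cap S}b_{lj}e_l$.*

An edge $j\to l$ is *immediate* if it is the only directed path from $j$ to $l$. For such an edge, let $Z$ collect the variables at the strict ancestors of $l$ other than $j$. With $b=b_{lj}$, put

$$y=\frac{b\,e_j+e_l}{\sqrt{1+b^2}},\qquad u=\frac{e_j-b\,e_l}{\sqrt{1+b^2}}. \tag{2}$$

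These are the standardized residuals in the anti-causal order $Z,X_l,X_j$. They differ from $(e_j,e_l)$ by an orthogonal map. We call the edge *reversible* if $\mathrm E[u\mid y,Z]=0$.

**Lemma 2** *The model is identifiable if and only if no immediate edge is reversible. In that case, in every ancestral set, the variables with an affine conditional mean given the others are exactly the sinks of that set.*

The proof is short and needs no faithfulness. If $j$ looks like a sink, we average out the noise of all its children except the first. What remains is a statement about one edge.

### 2.3. Exceptional Edges

An immediate edge is *round* if the conditional law of $(e_j,e_l)$ given $Z$ is almost surely rotation invariant. Such an edge is reversible for every value of its coefficient. We now list all round edges.

**Definition 1** *An immediate edge $j\to l$ is exceptional if there is a $c\ge-1$ such that*

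*(1) up to scale, $N_j$ and $N_l$ have densities on $\{x:1+cx^2>0\}$ proportional to*

$$(1+cx^2)^{-3/2-1/c}\quad\text{and}\quad(1+cx^2)^{-2-1/c},$$

*where both laws are read as Gaussian for $c=0$, and the second as a fair sign for $c=-1$;*

*(2) almost surely,*

$$h_l=\frac{2h_j+c\,e_j^2}{2+c}.$$

For $c=0$ these are two Gaussian noises with proportional scales. For $c>0$ they are Student noises with $\nu=2+2/c$ and $\nu+1$ degrees of freedom, and $s_l$ is unbounded. For $c<0$ they are symmetric beta noises or their two-point limit, and $s_l$ comes arbitrarily close to zero.

**Lemma 3** *An immediate edge is round if and only if it is exceptional.*

The idea is to study the squared radius $e_j^2+e_l^2$. The form (1) forces its excess over almost every threshold to have the same shape, which singles out the generalized Pareto laws.

### 2.4. General Noise

**Theorem 1** *Fix the graph, the noise laws and the scale functions in Eq. (1). There is a Lebesgue null set of coefficient vectors with the following property. Assume that*

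*(1) the coefficients lie outside this set;*

*(2) $\mathrm E[\exp(t|\varepsilon_k|)]<\infty$ for all $k$ and some $t>0$.*

*Then the model is identifiable if and only if no edge is exceptional.*

*Moreover, under (2), an immediate edge that is not exceptional is reversible for at most finitely many values of its own coefficient when the others are held fixed.*

The proof rests on the observation that changing $\beta_{lj}$ turns the frame $(y,u)$ and leaves the law of $(Z,e_j,e_l)$ alone. Reversibility at infinitely many angles forces that law to be round.

An exceptional edge is an obstruction even if we insist on independent noise in the competing model. Given $Z$, the pair $(y,u)$ has the same law as $(e_j,e_l)$, so the reversed order again has location-scale conditionals.

**Corollary 1** *Suppose that all $N_k$ are bounded, and that all $s_k$ are bounded above and away from zero. Then the model is identifiable for almost all coefficients. For two variables and $\beta\neq0$, the model $Y=\beta X+\alpha s(X)N$ is identifiable for all but finitely many $\alpha>0$.*

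### 2.5. Symmetric Noise

The null set of Theorem 1 depends on the unknown noise, and the tail condition excludes Student noise. Both drawbacks disappear under symmetry.

Call an admissible order *symmetric* if each variable is either independent of its predecessors, or conditionally symmetric about its conditional mean. For an edge $j\to l$ and a set $C$ of other children of $j$, define

$$\theta(j,l,C)=\arctan\frac{|b_{lj}|}{\sqrt{1+\sum_{k\in C}b_{kj}^2}}. \tag{3}$$

For two variables, $\sin\theta$ is the absolute correlation between cause and effect.

**Theorem 2** *In the model of Eq. (1), assume that*

*(1) $N_k$ is symmetric about zero whenever $k$ has a parent;*

*(2) no angle (3) is a rational multiple of $\pi$.*

*Then all symmetric admissible orders yield $B$ if and only if no edge is exceptional.*

Sources may have any law of finite positive variance. To see why the theorem holds, note that a variable with symmetric noise in last position gives a reflection that preserves the distribution. A false sink and its last child give two such reflections, whose product is a rotation. If the angle is irrational, all rotations of that plane preserve the distribution. This lets us discard the child and repeat the argument.

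## 3. Algorithm

Lemma 2 suggests peeling off sinks. Fitting the scale functions for this purpose would require assumptions on their form, so we use fourth moments instead. We call the procedure HEMO, for **He**teroscedastic **M**oment-based **O**rdering.

### 3.1. Scoring Variables

For $j\in S$, let $z_1,z_2,\dots$ be an orthonormal basis of the linear span of $X_{S\setminus j}$. Define

$$\mathit{Score}(j\mid S)^2=\sum_{a,b,c}\mathrm E[r_jz_az_bz_c]^2,$$

$$\mathit{Score}_{\rm sym}(j\mid S)^2=\mathit{Score}(j\mid S)^2+\sum_a\mathrm E[r_j^3z_a]^2.$$

Neither score depends on the basis or on the units of the variables.

The *level* of a node is the length of the longest directed path starting there. For a non-sink $j$, list its children $l_1,\dots,l_m$ by decreasing level, breaking ties arbitrarily. The edge $j\to l_1$ is immediate; let $(y,u)$ be its pair (2). Write

$$\theta_i=\theta(j,l_i,\{l_1,\dots,l_{i-1}\}),\qquad \Lambda_j=1+\sum_{i=1}^m b_{l_ij}^2,\qquad \kappa_k=\mathrm E[e_k^4].$$

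We define two margins,

$$\gamma_j=\frac{|\mathrm E[uy^3]|}{\sqrt{\Lambda_j}},\qquad
\gamma_j^{\rm sym}=\frac{|\kappa_{l_1}-\kappa_j|\sin\theta_1}{\sqrt{2\Lambda_j}}\prod_{i=2}^m\min\{1,|1-4\sin^2\theta_i|\}.$$

**Lemma 4** *Assume finite fourth moments. Let $S$ consist of all nodes of at least some given level, and let $j\in S$.*

*(a) $\mathit{Score}(j\mid S)$ is zero if $j$ is a sink of $S$, and at least $\gamma_j$ otherwise.*

*(b) If all non-sources have symmetric noise, $\mathit{Score}_{\rm sym}(j\mid S)$ is zero if $j$ is a sink of $S$, and at least $\max\{\gamma_j,\gamma_j^{\rm sym}\}$ otherwise.*

The product in $\gamma_j^{\rm sym}$ can be bounded without reference to the number of children. If each factor is at least $\eta$, the product is at least $\Lambda_j^{-8-5\ln(1/\eta)}$. In turn, $\Lambda_j$ is at most the variance inflation factor of $X_j$ (Appendix B.1).

### 3.2. HEMO: Peeling off Sinks

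**Algorithm 1:** HEMO(data, $\gamma$)

```
Center the data;  S ← {1, ..., d};  edges ← ∅
while S is not empty do
    for j in S: compute the sample residual r_j and the sample score
    L ← {k in S : score of k < γ/2};  if L is empty, report failure
    for k in L and j in S \ L do
        if |sample correlation of r_j and r_k| > γ/2: add j → k
    S ← S \ L
return edges
```

### 3.3. Complexity

**Theorem 3** *In the model of Eq. (1), let $\gamma,\delta\in(0,1]$ and assume that*

*(1) $\mathrm E[e_k^8]\le M$ for all $k$;*

*(2) $|b_{lj}|\ge\gamma\sqrt{\Lambda_j}$ for every edge $j\to l$;*

*(3) $\gamma_j\ge\gamma$ for every non-sink $j$.*

*There is an absolute constant $C$ such that, given $n\ge CM^2d^4/(\gamma^2\delta)$ iid samples, HEMO with $\mathit{Score}$ returns $G$ with probability at least $1-\delta$, using $O(nd^5)$ arithmetic operations.*

*If all non-sources have symmetric noise, the same holds for $\mathit{Score}_{\rm sym}$, with (3) weakened to $\max\{\gamma_j,\gamma_j^{\rm sym}\}\ge\gamma$.*

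The theorem needs no bound on the degrees and no regularity of the scale functions. Its margin condition is stronger than identifiability, since an edge may be irreversible without this showing in fourth moments.

## 4. Related Work

For independent additive noise, Shimizu et al. (2006) and Hoyer et al. (2008) settle the linear case. Rothenhäusler et al. (2018) describe equivalent partially linear Gaussian models through edge reversals. Equal error variances also identify linear graphs (Peters & Bühlmann, 2014), but that condition depends on the units of measurement (Reisach et al., 2021).

Our starting point is the model of Xu et al. (2022). Khemakhem et al. (2021) treat two variables with Gaussian noise. Immer et al. (2023) and Strobl & Lasko (2023) give a necessary differential equation for reversibility under smooth densities. For graphs, Strobl & Lasko (2023) and Xia et al. (2026) assume that suitably conditioned pairs are identifiable. Duong & Nguyen (2023) and Chikahara (2026) give sufficient conditions for Gaussian noise, and Lin et al. (2025) exploit symmetric noise through the score function. These works allow non-linear means, which we do not. The finite-sample theory of Xia et al. (2026) covers sparse high-dimensional graphs, but requires basis expansions that approximate the log-scales.

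Closest to ours is the work of Mesters et al. (2026) on linear models with mean-independent noise. They prove generic identifiability, find sources under a non-cancellation assumption on conditional means, and point to elliptical laws as an obstruction. We reduce identifiability to single edges, and list the obstructions within the heteroscedastic class exactly. We are not aware of an earlier necessary and sufficient criterion of this kind for unknown noise laws, nor of a polynomial sample bound that leaves the scale functions unrestricted in form.

Several of our tools are classical. Linear regression in all directions characterizes spherical laws (Eaton, 1986), and the use of infinitely many projections goes back to Rényi (1952). Composing two reflections is a standard way to characterize ellipses. Threshold stability is due to Balkema & de Haan (1974) and Pickands (1975). Stöber et al. (2013) obtain a characterization of elliptical laws related to Lemma 3, assuming densities. Statistics like $\mathrm E[uy^3]$ are used for independent noise by Wang & Drton (2020), and distinct kurtoses appear in Cardoso (1989).

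## 5. Examples

We report no experiments. Instead, we work through three exact examples.

### 5.1. A Step in the Variance

Let $X$ and $N$ be standard normal, and let $Y=\beta X+\alpha s(X)N$ have correlation $\rho\neq0$ with $X$ and a finite fourth moment. Then $\kappa_Y-\kappa_X=3\,\mathrm{Var}(h_Y)$, and so

$$\gamma_X^{\rm sym}=\tfrac{3}{\sqrt2}\,|\rho|\sqrt{1-\rho^2}\;\mathrm{Var}(h_Y).$$

This is positive at every noise level whenever $s(X)$ is not constant. It covers, in particular, the step functions that motivate Xu et al. (2022).

### 5.2. Rational Angles

Let $V$ be uniform on a centered regular $2q$-gon whose sides have unit normals $n_k$ at angles $k\pi/q$. For an integer $0<p<q/2$, put $X=\langle V,n_0\rangle$ and $Y=\langle V,n_p\rangle$. Given $X$, the coordinate of $V$ orthogonal to $n_0$ is uniform on a centered interval that is no shorter than a side. Hence

$$Y=\cos(p\pi/q)\,X+\sin(p\pi/q)\,s(X)N,$$

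where $N$ is uniform and $s$ is continuous and bounded away from zero. The edge is therefore not exceptional. Yet a reflection of the polygon swaps $n_0$ and $n_p$, so $(X,Y)$ and $(Y,X)$ have the same law.

Thus, for two variables, every angle excluded in Theorem 2 has to be excluded. Varying $p$ shows that the finite set in Corollary 1 can be arbitrarily large. That uniform noise can make location-scale models reversible was noted by Schultheiss & Bühlmann (2023).

### 5.3. The Value One Half

The margin $\gamma_j^{\rm sym}$ vanishes when $\sin\theta_i=1/2$ for some $i\ge2$. The proof of Lemma 4(b) applies to any noise that is conditionally symmetric given the non-descendants. In that wider class the exception is real.

For $a\in\mathbb R^3$, let $p=(2a_1+a_2)/\sqrt5$ and $q=(a_1-2a_2)/\sqrt5$, and define

$$P(a)=4p^4+24p^2(q^2+a_3^2)-24p(q^3-3qa_3^2)+13(q^2+a_3^2)^2.$$

Then $P$ is even in $a_3$, and $P(a_1,a_2,0)=5a_1^4+20a_2^4$. It also has the symmetries of an equilateral triangle in the $(q,a_3)$-plane.

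Let $\psi$ be a smooth, radial, compactly supported density. For small $\lambda>0$, adding $\lambda P(\partial)\psi$ to the standard normal density gives a density. Let $e$ have this law. Its characteristic function is $\exp(-|a|^2/2)+\lambda P(a)\hat\psi(a)$. So $e$ has identity covariance, and each $e_k$ is symmetric given the earlier ones. The kurtoses are $3+120\lambda$, $3+480\lambda$ and $3+312\lambda$, which are distinct.

Let $X_1,X_2,X_3$ be the projections of $e$ on the vectors with $(p,q,a_3)$-coordinates

$$\tfrac1{\sqrt5}(2,1,0),\qquad(1,0,0),\qquad\tfrac1{\sqrt5}\big(2,-\tfrac12,\tfrac{\sqrt3}2\big).$$

This is a linear model on the complete graph in the order $1,2,3$, with standardized noise $e$. Here $b_{21}=2$ and $b_{31}=-\sqrt{5/3}$, so node 1 has $\sin\theta_2=1/2$. A symmetry of the triangle swaps $X_1$ and $X_3$ and fixes $X_2$. The reversed order therefore fits equally well.

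## 6. Conclusion

For linear mechanisms and almost all coefficients, heteroscedastic noise enlarges the classical Gaussian obstruction to identifiability only to a one-parameter family. We showed this for noise terms with exponential tails, and among models with symmetric noise of finite variance. Under a moment bound and a margin condition, the graph can be learned efficiently without modelling the variances.

Non-linear means, including the case conjectured by Xu et al. (2022), lie outside our results. So do parents that affect only the variance.

## A. Identifiability

For an immediate edge $j\to l$, let $A$ be the index set of $Z$. It is ancestral, contains the parents of $j$, and contains no descendant of $j$. The vectors $Z$ and $e_A$ are invertible linear functions of each other.

### A.1. Residuals

**Proof of Lemma 1:** Since $S$ is ancestral, $e_S=DX_S$ for an invertible matrix $D$. Column $j$ of $D$ has entry $1/\sigma_j$ at $j$, entry $-\beta_{lj}/\sigma_l$ at each child $l\in S$, and zeros elsewhere. For a vector $w$ we have $\mathrm E[X_k\,(w\cdot e_S)]=(D^{-1}w)_k$. This vanishes for all $k\ne j$ exactly when $w$ is proportional to column $j$. □

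### A.2. Reduction to Edges

**Proof of Lemma 2:** Suppose that $j\to l$ is reversible. Take a topological order that begins with $A,j,l$, and swap $j$ and $l$. The mean $\mathrm E[X_l\mid Z]$ is linear, and so is $\mathrm E[X_j\mid Z,X_l]$ by reversibility. All other variables keep their predecessors. The new order is thus admissible. It gives $X_j$ no coefficient in the equation for $X_l$, so its matrix is not $B$.

Next, let $S$ be ancestral. A sink of $S$ has an affine conditional mean given the others, by (1). Suppose that $j$ has a child in $S$ and that $\mathrm E[r_j\mid X_{S\setminus j}]=0$. Let $l$ be its first child in $S$ in some topological order. The edge $j\to l$ is immediate, because any other path would begin with an earlier child that also lies in $S$.

By Lemma 1, $y$ and $e_A$ are orthogonal to $r_j$. They lie in the span of $X_S$, so they are linear functions of $X_{S\setminus j}$. Hence $\mathrm E[r_j\mid y,Z]=0$. For every later child $k$, the nodes in $A\cup\{j,l\}$ are non-descendants of $k$, so $\mathrm E[e_k\mid y,Z]=0$. Subtracting these terms from $r_j$ leaves $\mathrm E[u\mid y,Z]=0$. The edge is reversible, which proves the second claim.

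Finally, take an admissible order whose matrix is not $B$. Delete its last variable for as long as that variable is a sink of the remaining graph. The remaining set stays ancestral, and every deleted variable has the same coefficients as in $B$. We must therefore stop at an ancestral set $S$ whose last variable $j$ has a child in $S$. By the previous two paragraphs there is a reversible edge. □

### A.3. Round Edges

**Proof of Lemma 3:** Suppose the edge is round, and condition on a typical value of $Z$. We obtain a rotation invariant pair $(E_1,E_2)$ with $E_2=s(E_1)N_l$, where $s>0$ and $N_l$ is independent of $E_1$. Both coordinates have variance $h_j$. Rescale them so that $Q=E_1^2+E_2^2$ has mean one.

Rotation invariance gives $0=\mathrm P(E_1\ne0,E_2=0)=\mathrm P(E_1\neq0)\mathrm P(N_l=0)$. So $N_l\ne0$, and hence $Q>0$, almost surely.

*Step 1: the excess of $Q$ has a fixed shape.* Let $F(t)=\mathrm P(Q>t)$ and $H(t)=\mathrm E[|N_l|\mathbf 1\{N_l^2>t\}]$. Given $Q$, the variable $E_1$ has density $1/(\pi\sqrt{Q-x^2})$, and $|E_2|=\sqrt{Q-E_1^2}$. For bounded $g$ and $t\ge0$, we compute $\mathrm E[g(E_1)|E_2|\mathbf 1\{E_2^2>t\}]$ in two ways and get

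$$\frac1\pi\int g(x)F(x^2+t)\,dx=\mathrm E\big[g(E_1)\,s(E_1)\,H(t/s(E_1)^2)\big].$$

Comparing with $t=0$ yields

$$F(x^2+t)=F(x^2)\,H(t/s(x)^2)/H(0)$$

for almost every $x$ and all rational $t\geq0$. By right-continuity it holds for all $t\ge0$.

Put $\mu(z)=\mathrm E[Q-z\mid Q>z]$. We have shown that the law of $(Q-z)/\mu(z)$ given $Q>z$ is the same for almost all $z$ with $F(z)>0$. Call these $z$ good. As $z\downarrow0$ we have $\mu(z)\to1$, so the common law is that of $Q$. That is, $F(z+\mu(z)t)=F(z)F(t)$.

Let $T(t)=\int_t^\infty F$, so that $T(z)=\mu(z)F(z)$. Integrating gives

$$T(z+\mu(z)t)=T(z)T(t)\qquad\text{for good } z. \tag{4}$$

*Step 2: solving (4).* The function $T$ is convex and Lipschitz, and $T(z)=1-z+o(z)$. Fix $t>0$ at which $T$ is positive and differentiable, so that $T'(t)<0$. As $z\downarrow0$ along good values, (4) gives

$$(T'(t)+o(1))\big(z+(\mu(z)-1)t\big)=-T(t)z+o(z).$$

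Hence $(\mu(z)-1)/z$ has a finite limit $c$, which does not depend on $t$, and

$$T'(t)(1+ct)=-T(t).$$

This holds almost everywhere on $\{T>0\}$. There we obtain $T(t)=(1+ct)^{-1/c}$ and $F(t)=(1+ct)^{-1-1/c}$, both read as $\exp(-t)$ for $c=0$. By continuity of $T$, the set $\{T>0\}$ is $\{t\geq 0:1+ct>0\}$. Since $F$ is non-increasing, $c\ge-1$.

*Step 3: reading off the model.* For $c=-1$ the pair is uniform on the unit circle. For $c>-1$ its density is proportional to $(1+c(x_1^2+x_2^2))^{-2-1/c}$. In either case $E_1$ and $E_2/\sqrt{1+cE_1^2}$ are independent and have the two laws of Definition 1. Different values of $c$ give different shapes for $N_l$, so $c$ does not depend on $Z$. Both coordinates have variance $1/2$, so

$$\mathrm{Var}(E_2\mid E_1)=\frac{1+cE_1^2}{2+c}.$$

Undoing the rescaling gives condition (2) of the definition.

Conversely, conditions (1) and (2) determine the conditional law of $(e_j,e_l)$ given $Z$. By Step 3, it is the rotation invariant law with parameter $c$, scaled by $\sqrt{2h_j}$. □

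### A.4. General Noise

**Proof of Theorem 1:** An exceptional edge is round. A rotation invariant law in the plane is also invariant under reflections, so $u$ is symmetric given $(y,Z)$. The edge is reversible, and by Lemma 2 the model is not identifiable.

Now take any immediate edge and vary only $\beta_{lj}$. This changes neither $\sigma_j$, $\sigma_l$ nor the law of $(Z,e_j,e_l)$. Write $b_{lj}=\tan\theta$. Then

$$y_\theta=e_j\sin\theta+e_l\cos\theta,\qquad u_\theta=\frac{d}{d\theta}y_\theta.$$

For each $m\geq1$, the function $\theta\mapsto\mathrm E[y_\theta^m\mid Z]$ is a trigonometric polynomial with derivative $m\,\mathrm E[u_\theta y_\theta^{m-1}\mid Z]$.

Suppose the edge is reversible for infinitely many values of $\beta_{lj}$, and select countably many of them. Almost surely, each of these derivatives then has infinitely many zeros in $(-\pi/2,\pi/2)$, and so vanishes identically. Given $Z$, all unit projections of $(e_j,e_l)$ thus have the same moments. By the tail condition they have the same law. The conditional characteristic function is therefore radial. So the edge is round, and hence exceptional by Lemma 3. This proves the last claim of the theorem.

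For each immediate edge, consider the coefficient vectors at which $\varepsilon_j$ and $\varepsilon_l$ satisfy the tail condition and the edge is reversible but not round. This set is measurable, since each condition can be expressed through countably many expectations of measurable functions of the coefficients and the noises. Its sections in the direction $\beta_{lj}$ are finite, so it is null by Fubini's theorem. Outside the union of these sets, and under the tail condition, every reversible edge is exceptional. Lemma 2 completes the proof. □

**Proof of Corollary 1:** The tail condition holds for all coefficients. Bounded noise excludes $c\ge0$. For $c<0$, the variance $h_l$ tends to zero at the ends of the conditional support of $e_j$, which the lower bound on $s_l$ excludes. For two variables, changing $\alpha$ changes $b_{lj}$ injectively and leaves $(e_j,e_l)$ fixed, so the finiteness claim applies. □

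### A.5. Symmetric Noise

For a unit vector $w$, write $R_w=I-2ww^\top$. Let $\mathbf 1_k$ denote the $k$-th coordinate vector.

**Proof of Theorem 2:** If an edge is exceptional, then $y$ is symmetric given $Z$, and $u$ is symmetric given $(y,Z)$. So the swapped order from A.2 is symmetric, and its matrix is not $B$.

Conversely, take a symmetric admissible order whose matrix is not $B$, and obtain $S$ and $j$ as at the end of A.2. Let $l_1,\dots,l_m$ be the children of $j$ in $S$ in topological order, and let $A$ belong to the immediate edge $j\to l_1$. Let $w_i$ be the unit vector in the direction

$$\mathbf 1_j-b_{l_1j}\mathbf 1_{l_1}-\dots-b_{l_ij}\mathbf 1_{l_i}.$$

By Lemma 1, $r_j=w_m\cdot e$. With $\theta_i=\theta(j,l_i,\{l_1,\dots,l_{i-1}\})$ we have

$$w_i=\cos\theta_i\;w_{i-1}\pm\sin\theta_i\;\mathbf 1_{l_i}. \tag{5}$$

The variable $X_j$ is not independent of $X_{S\setminus j}$. Otherwise $r_j$ would be proportional to $X_j$, and hence orthogonal to $e_{l_1}$. So $r_j$ is conditionally symmetric, which means that $R_{w_m}$ preserves the law of $e_S$.

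Let $\mathcal L_i$ be the law of $(e_A,e_j,e_{l_1},\dots,e_{l_i})$. We show by downward induction that $R_{w_i}$ preserves $\mathcal L_i$. For $i=m$, we drop coordinates that the reflection neither uses nor moves.

Assume the claim for some $i\ge1$. Changing the sign of $e_{l_i}$ also preserves $\mathcal L_i$, because the other coordinates belong to non-descendants of $l_i$. By (5), the product of the two reflections rotates the plane spanned by $w_{i-1}$ and $\mathbf 1_{l_i}$ through $\pm(\pi-2\theta_i)$, and fixes its orthogonal complement. This angle is an irrational multiple of $\pi$. The orthogonal maps preserving a law form a closed group, so all rotations of that plane preserve $\mathcal L_i$. The half-turn followed by the sign change is $R_{w_{i-1}}$. Dropping $e_{l_i}$ gives the claim for $i-1$.

At $i=1$, this argument shows that all rotations of $(e_j,e_{l_1})$ preserve its joint law with $e_A$. The edge $j\to l_1$ is round, and hence exceptional. □

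## B. Guarantees for HEMO

Let $K=\mathrm E[e^{\otimes4}]$, and let $K_S$ be its restriction to the coordinates in $S$. Tensors carry the Frobenius norm, and matrices act on all four indices.

### B.1. Margins

**Proof of Lemma 4:** The set $S$ is ancestral. If $j$ is a sink of $S$, then $r_j=e_j$ has conditional mean zero given $X_{S\setminus j}$, so $\mathit{Score}=0$. In case (b), $e_j$ is either conditionally symmetric or independent of $X_{S\setminus j}$, so $\mathrm E[r_j^3z_a]=0$ as well.

Otherwise the children of $j$ in $S$ are $l_1,\dots,l_p$ for some $1\le p\le m$, and this list is in topological order. Define $w_i$ as in A.5.

*(a)* By Lemma 1, $r_j$ equals $\omega u$ plus a combination of $e_{l_2},\dots,e_{l_p}$, where $\omega\ge\Lambda_j^{-1/2}$. These later terms have conditional mean zero given $y$. Since $y$ is a unit vector in the span of $X_{S\setminus j}$,

$$\mathit{Score}(j\mid S)\ge|\mathrm E[r_jy^3]|=\omega\,|\mathrm E[uy^3]|\ge\gamma_j.$$

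*(b)* Clearly $\mathit{Score}_{\rm sym}\geq\mathit{Score}$. In the basis $r_j,z_1,z_2,\dots$, the reflection $R_{w_p}$ negates exactly the entries of $K_S$ with one or three indices at $r_j$. Hence

$$4\,\mathit{Score}_{\rm sym}(j\mid S)=\|K_S-R_{w_p}K_S\|.$$

Let $K_i$ be the restriction of $K$ to $\{j,l_1,\dots,l_i\}$, and put $\Delta_i=\|K_i-R_{w_i}K_i\|$. Then $4\,\mathit{Score}_{\rm sym}\ge\Delta_p$.

Fix $i\geq2$, and let $U_\phi$ rotate the plane of $w_{i-1}$ and $\mathbf 1_{l_i}$ through $\phi$. Over $\mathbb C$, split $K_i$ into orthogonal parts $K^{(q)}$, $|q|\le4$, on which $U_\phi$ acts as multiplication by $\exp(\sqrt{-1}\,q\phi)$. The tensor $K_i$ is invariant under the sign change at $l_i$. Therefore $R_{w_i}K_i=U_{\pm(\pi-2\theta_i)}K_i$ and $R_{w_{i-1}}K_i=U_\pi K_i$. It follows that

$$\Delta_i^2\ge4\sum_{q\text{ odd}}\cos^2(q\theta_i)\|K^{(q)}\|^2,\qquad
\Delta_{i-1}^2\le\|K_i-R_{w_{i-1}}K_i\|^2=4\sum_{q\text{ odd}}\|K^{(q)}\|^2.$$

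Since $\cos3\theta=\cos\theta\,(1-4\sin^2\theta)$, we obtain

$$\Delta_i\ge\cos\theta_i\,\min\{1,|1-4\sin^2\theta_i|\}\;\Delta_{i-1}.$$

For the first edge, $u^2+y^2=e_j^2+e_{l_1}^2$, and moments that are odd in $e_{l_1}$ vanish. Thus

$$\frac{\Delta_1}4=\sqrt{\mathrm E[uy^3]^2+\mathrm E[u^3y]^2}\ge\frac{|\mathrm E[uy(u^2+y^2)]|}{\sqrt2}=\frac{\sin\theta_1\cos\theta_1\,|\kappa_{l_1}-\kappa_j|}{\sqrt2}.$$

We multiply these bounds. The factors with $i>p$ are at most one and may be included. Since $\prod_{i=1}^m\cos^2\theta_i=1/\Lambda_j$, we get $\mathit{Score}_{\rm sym}\ge\gamma_j^{\rm sym}$. □

It remains to justify the remarks after Lemma 4. Put $x_i=\sin^2\theta_i$, so that $\prod_i(1-x_i)=1/\Lambda_j$. On $[0,1/5]$ we have $1-4x\ge(1-x)^8$ by convexity, so the indices with $x_i\le1/5$ together contribute at least $\Lambda_j^{-8}$. There are at most $\ln\Lambda_j/\ln(5/4)\le5\ln\Lambda_j$ other indices, and each contributes at least $\eta$.

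Finally, let $\Sigma$ be the covariance of $X$. By A.1, $\Sigma^{-1}=D^\top D$, so $\Lambda_j=\sigma_j^2(\Sigma^{-1})_{jj}\le\Sigma_{jj}(\Sigma^{-1})_{jj}$.

### B.2. Sample Size

**Proof of Theorem 3:** Write $\lesssim$ for inequality up to an absolute constant, a bar for sample averages, and $t=(n\delta)^{-1/2}$. Then $M\ge1$ and $t\le\gamma/(\sqrt C\,Md^2)$.

*Step 1: moments.* We have $\mathrm E|e|^4\le d^2M^{1/2}$ and $\mathrm E|e|^8\le d^4M$. By Chebyshev's inequality, the following four bounds hold together with probability at least $1-\delta$:

$$|\bar e|\le2t\sqrt d,\qquad\|\overline{ee^\top}-I\|\le2tdM^{1/4},$$

$$\|\overline{e^{\otimes4}}-K\|\le2td^2M^{1/2},\qquad\overline{|e|^4}\le(1+2t)d^2M^{1/2}.$$

Let $\hat\Sigma$ and $\hat K$ be the second and fourth central sample moments of $e$. Using $\|(x-\bar e)^{\otimes4}-x^{\otimes4}\|\le4|\bar e|(|x|+|\bar e|)^3$, we get

$$\zeta:=\|\hat\Sigma-I\|\lesssim tdM^{1/4},\qquad\|\hat K-K\|\lesssim td^2M^{1/2}.$$

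In particular $\zeta\le1/2$ for large $C$. These bounds pass to every subset of coordinates.

*Step 2: the size of $K$.* In topological order, the $e_k$ are martingale differences. Burkholder's inequality (Burkholder, 1988) bounds the $L^4$ norm of a martingale by three times that of its square function. It gives $\mathrm E(a\cdot e)^4\le81M^{1/2}|a|^4$. With an independent copy $e'$,

$$\|K\|^2=\mathrm E(e\cdot e')^4\le81Md^2.$$

*Step 3: scores.* Let $S$ be ancestral, let $r_j=w\cdot e_S$, and put $W=\hat\Sigma_S^{-1/2}$. The whitened sample $W(e_S-\bar e_S)$ has fourth-moment tensor $W\hat K_S$. In these coordinates the sample residual of $X_j$ has direction $\hat w=Ww/|Ww|$. We have $\|W-I\|_{\rm op}\le\zeta$ and $|\hat w-w|\le2\zeta$.

Each score is the norm of a contraction of the tensor with copies of $w$ and $I-ww^\top$, or of a pair of such contractions. So for all ancestral $S$ and all $j\in S$ at once, the error of the sample score is

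$$\lesssim\|\hat K-K\|+\zeta\|K\|\lesssim td^2M.$$

Sample correlations of residuals are inner products of the vectors $\hat w$, so their error is at most $4\zeta$. For large $C$, both errors are below $\gamma/2$.

*Step 4: the output.* By Lemma 4 and induction, the rounds remove exactly the nodes of level $0,1,2,\dots$ in turn. Let $k$ be a sink of the current set. By Lemma 1, the correlation of $r_j$ and $r_k$ is zero unless $j\to k$. If $j\to k$, its modulus is at least $|b_{kj}|/\sqrt{\Lambda_j}\ge\gamma$. Hence exactly the edges of $G$ are added.

Each of the at most $d$ rounds takes $O(nd^4)$ operations for the whitened tensor and $O(d^4)$ for each score. Since $n\ge d$, the total is $O(nd^5)$. □
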